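# One Buffer, Two Jobs: Optimal Acceleration with Sparse Updates on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Momentum Optimization (DeMo) keeps one buffer per worker and uses it both as momentum and as error feedback. We determine when this buffer can accelerate, and how fast any sparse-update method can be. We work with strongly convex quadratics of condition number $\kappa$ in dimension $n$, updates with $k=n/\omega$ nonzero coefficients, and the linear (SGD) update rule.

(i) For $\kappa\ge100$ and sufficiently large $n$, every randomized method needs $\Omega(\omega\sqrt\kappa\log(1/\varepsilon))$ steps in a fixed basis, even with exact gradients and unlimited memory. Changing the basis obliviously saves at most a factor $\log(e\omega)$. Every encoder needs $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ broadcast bits if gradients are evaluated only at the synchronized parameters.

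(ii) No tuning of top-$k$ DeMo accelerates. This holds in mean square with fresh random bases, and from a worst-case initial buffer in every fixed basis.

(iii) With round-robin selection, the same recursion attains the optimal fixed-basis rate. Under gradient noise, its averaged iterate has the same leading error as uncompressed averaging.

(iv) For one worker with exact gradients, a lookahead term lets top-$k$ with fresh bases attain the optimal changing-basis rate.

## 1 Introduction

Data-parallel training is limited by how much the workers can exchange per step. Sparsification reduces this traffic, and error feedback stores whatever has not yet been sent. Momentum normally requires a second buffer of the same size. DeMo (Peng et al., 2024) merges the two: a worker transmits a few transformed coefficients of its momentum and subtracts a multiple of them from the buffer.

The design assumes that the merged buffer still acts as momentum. The analysis of Peng et al. does not test this, because it sends the momentum coefficient to zero. The classical test is a quadratic, on which momentum reduces the number of steps from $\kappa$ to $\sqrt\kappa$ (Polyak, 1964). This leads to two questions. Does acceleration survive when the buffer is shared? Can a good transform and selection rule avoid paying for the compression ratio $\omega$?

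We answer both. The key observation is that the *schedule* of the transmitted coefficients decides the first question. Under round-robin selection, the leading effect of staggered updates is a skew-symmetric term that does no work. Greedy and random selection can inject energy, and the damping needed to remove it destroys acceleration. Our contributions, for strongly convex quadratics, are:

- **Lower bounds for all selection rules and encoders.** In high dimension, and with gradients evaluated at synchronized parameters, the costs of compression and conditioning multiply (Theorem 1). The method may be randomized, and no span or zero-respecting condition is imposed.
- **One buffer suffices.** Round-robin DeMo with the linear update attains the fixed-basis bound and the uncompressed statistical error, for arbitrarily heterogeneous workers (Theorem 2).
- **Top-$k$ needs a correction.** With the linear update, top-$k$ DeMo is unaccelerated in the worst case for all constant hyperparameters (Theorem 3). With fresh bases, one worker and exact gradients, a lookahead term makes it optimal (Theorem 4).

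Section 2 gives the algorithm and the first two theorems. Section 3 examines top-$k$ selection. Sections 4–6 cover related work, limitations and conclusions. The proofs are in the appendix.

## 2 Decoupled Momentum with Sparse Updates

**Problem setting.** There are $N$ workers, each holding a synchronized copy of $x\in\mathbb R^n$. The compression ratio $\omega=n/k$ is an integer, at least $2$. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants.

### 2.1 Algorithm

Fix $\eta>0$ and $\alpha,\beta\in[0,1]$. At step $t\ge0$, worker $i$ computes a gradient $g_t^i$ at $x_t$, and

$$
u_t^i=\beta m_t^i+g_t^i,\qquad q_t^i=\mathcal C_t(u_t^i),\qquad m_{t+1}^i=u_t^i-\alpha q_t^i,\qquad x_{t+1}=x_t-\frac\eta N\sum_i q_t^i. \tag{1}
$$

This is DeMo with its SGD update rule and no weight decay. Buffers start at zero unless stated otherwise.

**Top-$k$ Selection.** DeMo uses $\mathcal C_t(u)=U_t^\top\operatorname{Top}_k(U_tu)$. The orthogonal matrix $U_t$ is either fixed, as with the DCT, or drawn afresh from the Haar measure at every step. We treat the parameters as a single chunk.

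**Round-Robin Selection.** Split any orthonormal basis into $\omega$ groups of size $k$, with orthogonal projections $P_1,\dots,P_\omega$. Set $\mathcal C_t=P_{1+(t\bmod\omega)}$.

**Complexity Analysis.** Both rules store one buffer and upload $k$ coefficients per step. Under round-robin selection all workers use the same support, so each also downloads only $k$ coefficients, whatever the value of $N$.

### 2.2 Theoretical Analysis

**Assumption 1 (Quadratic objective).** $f(x)=\frac12\langle x-x^*,H(x-x^*)\rangle+\text{const}$, where $\mu I\preceq H\preceq LI$. We write $\kappa=L/\mu$ and $\Delta=f(x_0)-f(x^*)$.

**Assumption 2 (Variance).** $\frac1N\sum_ig_t^i=\nabla f(x_t)+\xi_t$, where $\xi_t$ has mean zero given the past and $\mathbb E\|\xi_t\|^2\le\sigma^2/N$.

Assumption 2 concerns only the average gradient, so the workers' objectives may differ arbitrarily.

A *synchronous method* observes $\nabla f(x_0),\dots,\nabla f(x_t)$ exactly and then chooses $x_{t+1}$. It may use randomness, and its memory and computation are unlimited. We consider three restrictions.

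- **(F)** Each $x_{t+1}-x_t$ is $k$-sparse in one fixed orthonormal basis.
- **(V)** Each $x_{t+1}-x_t$ is $k$-sparse in an orthonormal basis $U_t$. These bases may be random, but do not depend on $f$.
- **(B)** An encoder that sees all the gradients broadcasts $B\ge1$ bits per step. The iterate is any function of the messages so far and of shared randomness.

In (F) and (V), the supports and the real coefficients may depend on all observed gradients.

**Theorem 1 (Limits of sparse and compressed updates).** *Let $\kappa\ge100$ and $T\ge1$. Set*

$$
\ell=c\,\omega\ \text{ in case (F)},\qquad \ell=\frac{c\,\omega}{\log(e\omega)}\ \text{ in case (V)},\qquad \ell=\frac{c\,n}{B}\ \text{ in case (B)}.
$$

*There is $n_0(T,\kappa)$ such that, for $n\ge n_0$ and every synchronous method of the given type, some $f$ satisfying Assumption 1 has the following property. With probability at least $3/4$, every $z$ in the affine hull of $x_0,\dots,x_T$ satisfies*

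$$
\|z-x^*\|\ge\frac12\exp\Big(-\frac{12T/\ell+33}{\sqrt\kappa}\Big)\|x_0-x^*\|.
$$

Relative error $\varepsilon\le10^{-3}$ therefore requires $\Omega(\ell\sqrt\kappa\log(1/\varepsilon))$ steps, once the dimension is large in terms of $\ell$, $\kappa$ and $\varepsilon$. In case (B) this amounts to $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ bits.

**Theorem 2 (One buffer does both jobs).** *There is an absolute constant $c_0>0$ with the following property. Under Assumptions 1 and 2, run (1) with round-robin selection and*

$$
\beta=1,\qquad \alpha=\frac{c_0}{\sqrt\kappa},\qquad \eta=\frac{c_0}{\omega L}.
$$

*Put $\tau=\omega\sqrt\kappa$.*

*(a) If $\sigma=0$, then $f(x_t)-f(x^*)\le Ce^{-ct/\tau}\Delta$ for all $t$.*

*(b) For $T\ge\tau$, the average $\bar x=\frac1T\sum_{t=T}^{2T-1}x_t$ satisfies*

$$
\big(\mathbb E\|\nabla f(\bar x)\|^2\big)^{1/2}\le\frac{\sigma}{\sqrt{NT}}\Big(1+C\sqrt{\frac\tau T}\Big)+C\sqrt{L\Delta}\,e^{-cT/\tau}.
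$$

Part (a) matches case (F) of Theorem 1 up to constants when $\varepsilon\le\min(1/\kappa,10^{-3})$. The leading term in part (b), including its constant, is the error of averaging $NT$ uncompressed gradients.

## 3 The Role of Selection and Projection

In this section there is one worker and the gradients are exact. Define

$$
\rho=\mathbb E\|\operatorname{Top}_k\theta\|^2,\qquad \theta\text{ uniform on the unit sphere}.
$$

Lemma 2 shows that $\rho\asymp\log(e\omega)/\omega$ and $1-\rho\ge c$.

**Impact of Top-$k$ Selection.** For a given buffer and basis, top-$k$ captures at least as much energy as round-robin selection. Its worst-case convergence rate is nevertheless far worse when $\kappa$ is large.

**Theorem 3 (Top-$k$ DeMo does not accelerate).** *Fix $0<\mu\le L$ and any $\eta>0$, $\alpha,\beta\in[0,1]$. In each case below there is $\lambda\in[\mu,L]$ such that the stated bound holds for (1) on $f(x)=\frac\lambda2\|x\|^2$.*

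*(a) In any fixed basis, for some initial state $(x_0,m_0)$,*

$$
\limsup_{t\to\infty}\|x_t\|^{1/t}\ge1-\frac C\kappa.
$$

*(b) With fresh Haar bases, $m_0=0$ and any $x_0\ne0$,*

$$
\limsup_{t\to\infty}\big(\mathbb E\|x_t\|^2\big)^{1/(2t)}\ge1-\frac{8\rho}{(1-\rho)\kappa}.
$$

**Fresh Projections with Lookahead.** In case (b), the energy injected into a mode is proportional to its curvature. It can be removed by damping that is also proportional to curvature. For this it suffices to give the current gradient more weight before compressing:

$$
x_{t+1}=x_t-\eta\,U_t^\top\operatorname{Top}_k\big(U_t(m_t+\nu g_t)\big),\qquad m_{t+1}=\beta m_t+g_t. \tag{2}
$$

This recursion still stores one buffer, and it uses no subtraction.

**Theorem 4 (Optimal acceleration with top-$k$).** *Under Assumption 1, run (2) with exact gradients, fresh Haar bases and*

$$
\eta=\frac{\rho}{400L},\qquad \nu=\frac{10}\rho,\qquad \beta=1-\frac{\rho}{40\sqrt\kappa}.
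$$

*Then*

$$
\mathbb E\|x_t-x^*\|^2\le20\sqrt\kappa\,\exp\Big(-\frac{\rho t}{480\sqrt\kappa}\Big)\|x_0-x^*\|^2.
$$

The table gives the worst-case number of steps per constant-factor reduction of the error, for large $\kappa$, up to constants and initial transients.

| | Fixed basis | Changing bases |
|---|---|---|
| Any method, high dimension | $\ge\omega\sqrt\kappa$ | $\ge\omega\sqrt\kappa/\log(e\omega)$ |
| Top-$k$ DeMo, best tuning | $\ge\kappa$ | $\ge\omega\kappa/\log(e\omega)$ (Haar) |
| Achieved with one buffer | $\omega\sqrt\kappa$ (round-robin) | $\omega\sqrt\kappa/\log(e\omega)$ (lookahead) |

## 4 Related Works

**Error feedback** was analyzed by Stich et al. (2018) and Karimireddy et al. (2019), and Thomsen et al. (2026) give tight analyses of standard variants. The accelerated schemes of Qian et al. (2021) and Gao et al. (2025) keep momentum sequences separate from the error memory. One can also obtain the rate $\omega\sqrt\kappa$ by spreading each iterate of Nesterov's method over $\omega$ messages, in the spirit of the multi-step compression of He et al. (2023). Theorem 2 shows that recursion (1) attains it directly, while using every gradient and accounting for all of its noise. Random and strided selection in DeMo were explored experimentally by From et al. (2025). The leading term in Theorem 2(b) is that of Polyak and Juditsky (1992).

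**Lower bounds under compression** closest to Theorem 1 are those of Huang et al. (2022), He et al. (2023) and Tyurin (2025). They have a similar product form, but use random sparsifiers and restricted classes of algorithms. They do not exclude a better, data-dependent compressor. Tyurin (2026), working in the nonconvex setting, lists the extension to all compressors and algorithms as an open direction. The information-theoretic bounds of Tsitsiklis and Luo (1987) and Kim (2026) allow arbitrary encoders, but do not give the factor $\sqrt\kappa$. Our proof uses adaptive revelation of a Gaussian matrix, as in Simchowitz et al. (2018), and exponential weights in the manner of Combes and Thomas (1973). The new step limits how far a whole block of compressed queries can advance through the Krylov sequence.

**Dynamical views of momentum** motivate the other proofs. França et al. (2020) interpret heavy ball as a conformally symplectic integrator. Goujaud et al. (2023) use cycles to rule out its acceleration on non-quadratic functions. In Theorem 3(a), the selection rule creates a cycle on an isotropic quadratic. The lookahead in (2) is a form of Hessian-driven damping (Alvarez et al., 2002), as in Nesterov momentum.

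## 5 Discussions and Limitations

Theorems 2 and 4 are proved only for quadratics, with known $\mu$ and $L$. The lower bounds also apply to any larger class of objectives. Theorems 2–4 do not cover DeMo's sign or Muon updates. Case (B) of Theorem 1 does cover them when messages have finite precision.

Theorem 1 excludes gradients taken at unsynchronized local iterates. When workers select different supports, its $k$ must count their union. We have not optimized the dimension threshold.

Theorem 3 concerns constant hyperparameters, and the cycle in part (a) starts from a nonzero buffer. We do not prove that part for zero initial buffers. Theorem 4 does not treat noise or heterogeneous workers. We report no experiments, and these worst-case results do not predict which rule is best for a given neural network.

## 6 Conclusion

On high-dimensional quadratics, sparse updates slow accelerated optimization by a factor of order $\omega$ in a fixed basis, and of order $\omega/\log(e\omega)$ with obliviously changing bases. One buffer suffices to attain either rate. DeMo's linear recursion does not accelerate with plain top-$k$ selection, but it does with round-robin selection.

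## References

- Alvarez, Attouch, Bolte, Redont (2002). A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*
- Combes, Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- França, Sulam, Robinson, Vidal (2020). Conformal symplectic and relativistic optimization. NeurIPS.
- From et al. (2025). FlexDeMo: Decoupled momentum optimization for hybrid sharded data parallel training.
- Gao, Rodomanov, Rack, Stich (2025). Accelerated distributed optimization with compression and error feedback.
- Goujaud, Taylor, Dieuleveut (2023). Provable non-accelerations of the heavy-ball method.
- He, Huang, Chen, Yin, Yuan (2023). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
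- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
- Kim (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- Peng, Chen, Su, Quesnelle, Kingma, Liu (2024). DeMo: Decoupled momentum optimization. arXiv:2411.19870.
- Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*
- Polyak, Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Qian, Richtárik, Zhang (2021). Error compensated distributed SGD can be accelerated. NeurIPS.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
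- Stich, Cordonnier, Jaggi (2018). Sparsified SGD with memory. NeurIPS.
- Thomsen, Taylor, Dieuleveut (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. *J. Complexity.*
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

## A Convergence Analysis

### A.1 Preliminaries

Notation introduced within a proof is local to it. We use two standard facts (Davidson and Szarek, 2001).

- An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$.
- A GOE matrix, with off-diagonal variances $1/n$ and diagonal variances $2/n$, has norm at most $2+o(1)$ with probability tending to one.

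Two elementary lemmas are proved in Section A.6.

### A.2 Proof of Theorem 1

Translate so that $x_0=0$, and condition on the method's randomness. Throughout, $o(1)$ denotes a quantity tending to zero in probability as $n\to\infty$ with $T$, $\kappa$ and the integer $J$ below fixed. All such estimates are uniform over methods.

**The instance.** Let $A$ be a GOE matrix and $g_0$ a fixed unit vector. Set

$$
r=\frac{\sqrt{\kappa/2}-1}{\sqrt{\kappa/2}+1},\qquad H=a\big((r+r^{-1})I-A\big),\qquad \nabla f(x)=Hx-\frac ar g_0,
$$

where $a$ is defined by $a(r+r^{-1}-2)=3\mu/2$. Then $a(r+r^{-1}+2)=3L/4$, so Assumption 1 holds with probability tending to one. Since $\kappa\ge100$, we have $r\ge3/4$ and $\log(1/r)\le3/\sqrt\kappa$.

**Revealing the matrix.** Let $W_t=\operatorname{span}(x_1,\dots,x_t)$, and let $w_t$ be the normalized component of $x_t$ orthogonal to $W_{t-1}$. At step $t$ we reveal $Aw_t$, which together with the history determines $\nabla f(x_t)$. If $x_t\in W_{t-1}$, we reveal nothing and set $w_t=g_t=0$.

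By orthogonal invariance and induction, the compression of $A$ to $W_{t-1}^\perp$, conditioned on the history, is a GOE matrix with the same entry variances. Hence

$$
Aw_t=\sum_{s<t}\langle g_s,w_t\rangle w_s+\epsilon_tw_t+g_t,\qquad g_t=P_{W_t^\perp}\hat g_t. \tag{3}
$$

Here $s$ starts at $1$, and $\epsilon_t\sim\mathcal N(0,2/n)$ and $\hat g_t\sim\mathcal N(0,I/n)$ are independent of the history.

Let $\Gamma$ be the $T\times T$ matrix with entries $\Gamma_{ts}=\langle w_t,g_s\rangle$. It is strictly lower triangular. The nonzero $g_s$ are orthonormal up to $o(1)$, so $\|\Gamma\|\le1+o(1)$.

**Bounding the diagonal blocks.** Divide the steps into $R\le T/\ell+1$ consecutive blocks of length at most $\ell'=\max(1,\lfloor2\ell\rfloor)$. We claim that, with probability tending to one, every corresponding diagonal block of $\Gamma$ has norm at most $1/5$. This is trivial if $\ell'=1$, so assume $2\le\ell'\le2\ell$.

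Condition on the history up to the step $t_0$ that precedes a block. All iterates of the block lie in $W_{t_0}+E$ for some $E$ in a family $\mathcal F$ of subspaces of dimension at most $D$. The family is determined by this history, and its size is bounded as follows.

- In case (F), $E$ is spanned by the coordinates used. So $D=k\ell'$ and $\log|\mathcal F|\le D\log(en/D)$.
- In case (V), $E$ is determined by at most $\ell'$ supports. So $D=k\ell'$ and $\log|\mathcal F|\le k\ell'\log(e\omega)$.
- In case (B), $E$ is the span of the block's iterates, which is determined by its messages. So $D=\ell'$ and $\log|\mathcal F|\le B\ell'$.

If the constant in the definition of $\ell$ is small enough, then $\sqrt D+\sqrt{2\log|\mathcal F|}\le\sqrt n/6$ in all three cases.

The vectors $w_t$ of the block lie in $E'=P_{W_{t_0}^\perp}E$. Let $\hat G$ have the block's vectors $\hat g_s$ as columns. The Gaussian norm bound and a union bound over $\mathcal F$ give

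$$
\max_{E\in\mathcal F}\|P_{E'}\hat G\|\le\tfrac16+o(1).
$$

The matrix $(\langle w_t,\hat g_s\rangle)$, indexed by the block, therefore has norm at most $1/6+o(1)$. Discard the indices with $w_s=0$, whose rows and columns in $\Gamma$ vanish. The entries with $t>s$ then equal $\Gamma_{ts}$. Those with $t\le s$ are $o(1)$, because $\hat g_s$ is independent of $w_t$. This proves the claim.

**Bounding powers of $\Gamma$.** Let $\Lambda$ be diagonal, equal to $5^i$ on block $i$. Conjugation by $\Lambda$ multiplies the $j$-th block subdiagonal by $5^{-j}$, and each block subdiagonal has norm at most $\|\Gamma\|$. With probability tending to one,

$$
\|\Lambda^{-1}\Gamma\Lambda\|\le\frac15+\frac{\|\Gamma\|}4\le\frac12,\qquad\text{so}\qquad\|\Gamma^j\|\le5^R2^{-j}\quad\text{for all }j. \tag{4}
$$

**Locating the minimizer.** Put $W=W_T$. For the analysis only, make $J$ further queries $q_0,\dots,q_{J-1}$, extending the sequences $w_t,g_t$ by (3). They are defined by

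$$
q_0=g_0,\qquad q_{j+1}=Vq_j,\qquad V=\sum_{t\ge1}g_tw_t^\top.
$$

This is well defined: once $q_j$ has been queried, all later $w_t$ are orthogonal to it.

Equation (3) says that $A=V+V^\top+o(1)$ on the span of all the queries. On this span $V^\top V=I+o(1)$, and also $V^\top g_0=o(1)$. So $q_0,\dots,q_J$ are orthonormal up to $o(1)$, and

$$
Aq_j=q_{j+1}+q_{j-1}+o(1)\qquad(0\le j<J,\ q_{-1}=0).
$$

For $y=\sum_{j<J}r^jq_j$, summation gives

$$
Hy=\frac arg_0+a\big(r^Jq_{J-1}-r^{J-1}q_J\big)+o(1).
$$

Hence

$$
\|x^*-y\|\le2(a/\mu)r^{J-1}+o(1). \tag{5}
$$

The vectors $g_t$ with $t>T$ are orthogonal to $W$. The coordinate vectors $b_j=(\langle w_t,q_j\rangle)_{t\le T}$ therefore satisfy $b_{j+1}=\Gamma b_j$. By (4),

$$
\|P_Wq_j\|\le5^R2^{-j}.
$$

Set $j_0=4R+7$, take $J>j_0$, and let $v$ be the normalization of $\sum_{j_0\le j<J}r^jq_j$. By Cauchy–Schwarz, with probability tending to one,

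$$
\|P_Wv\|\le2\cdot5^R2^{-j_0}\le2\cdot5^R(2/3)^{j_0}r^{j_0}\le r^{j_0}/8.
$$

By (5), if $J$ is large enough in terms of $T$ and $\kappa$, then $\langle v,x^*\rangle\ge\frac34r^{j_0}\|x^*\|$ with probability tending to one. Consequently

$$
\operatorname{dist}(x^*,W)\ge\langle v,x^*-P_Wx^*\rangle\ge\tfrac12r^{j_0}\|x^*\|.
$$

Finally, $j_0\le4T/\ell+11$ and $r\ge e^{-3/\sqrt\kappa}$. Averaging over the method's randomness and then fixing a suitable $A$ proves the theorem. ∎

### A.3 Proof of Theorem 2

The recursion is linear, so we may work with the average buffer $m_t$ and the average gradient. Translate so that $x^*=0$. Write $c_0=h^2$, where $h$ is a small absolute constant, and put

$$
K=\eta\omega H,\qquad \|x\|_K^2=\langle x,Kx\rangle,\qquad \mathcal N(x,m)^2=\|x\|_K^2+\eta^2\|m\|^2.
$$

The spectrum of $K$ lies in $[h^2/\kappa,h^2]$, and $\alpha=h^2/\sqrt\kappa$. Thus

$$
\|Kx\|\le h\|x\|_K,\qquad \|x\|_K\le h\|x\|,\qquad \alpha\|x\|\le h\|x\|_K. \tag{6}
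$$

All $O(\cdot)$ constants below are absolute. Assume first that there is no noise.

**The cycle equation.** Let $y_j=x_{j\omega}$ and $d_j=y_{j+1}-y_j$. Define

$$
D=\sum_i\frac i\omega P_i,\qquad S=\sum_{i,l}\frac{|i-l|}{2\omega}P_iKP_l,\qquad A=\frac{DK-KD}2.
$$

The matrix $S$ is symmetric and $A$ is skew-symmetric. They satisfy

$$
S+A=\sum_{i>l}\frac{i-l}\omega P_iKP_l.
$$

With $\Pi_s=P_1+\dots+P_s$, we can write

$$
S=\frac1{2\omega}\sum_{s<\omega}\big(\Pi_sK(I-\Pi_s)+(I-\Pi_s)K\Pi_s\big).
$$

Therefore $\|S\|,\|A\|\le h^2$.

The $s$-th gradient of cycle $j$ is evaluated at $y_j+\Pi_{s-1}d_j$. Group $i$ is transmitted after the first $i$ of these gradients have entered the buffer. Summing them gives

$$
(I+S+A)d_j=-\eta m_{j\omega}-DKy_j. \tag{7}
$$

Summing over the whole cycle gives

$$
\eta(m_{(j+1)\omega}-m_{j\omega})=Ky_j+K(I-D)d_j+\alpha d_j.
$$

Subtract two consecutive instances of (7) and substitute this identity. With $s_j=d_j+d_{j-1}$ and $M=(1-\alpha/2)I+S$, we obtain, for $j\ge1$,

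$$
M(d_j-d_{j-1})+\Big(\frac\alpha2I+A\Big)s_j+Ky_j=0. \tag{8}
$$

**Two exact identities.** Let $Z=(DK+KD)/2$, so that $A=Z-KD$. Define

$$
E_j=\langle d_j,Md_j\rangle+\langle y_{j+1},Ky_j\rangle,\qquad R_j=\langle y_j,Md_j\rangle+\Big\langle y_{j+1},\Big(\frac\alpha2I+Z\Big)y_j\Big\rangle.
$$

Take the inner product of (8) with $s_j=y_{j+1}-y_{j-1}$. The skew-symmetric term vanishes, leaving

$$
E_j-E_{j-1}=-\frac\alpha2\|s_j\|^2. \tag{9}
$$

Taking the inner product with $y_j$ instead gives

$$
R_j-R_{j-1}=\langle d_{j-1},Md_{j-1}\rangle-\|y_j\|_K^2+\langle Ky_j,Ds_j\rangle. \tag{10}
$$

**Contraction.** Let $\Theta_j=\|d_j\|^2+\|y_j\|_K^2$ and $V_j=E_j+\alpha R_j$. Expand $y_{j+1}=y_j+d_j$. By (6), and since $|\langle y,Zy\rangle|\le\|y\|\,\|Ky\|$,

$$
V_j=(1+O(h))\Theta_j.
$$

Equation (8) can be rewritten as

$$
\Big(M-\frac\alpha2I-A\Big)(d_j-d_{j-1})=-(\alpha I+2A)d_j-Ky_j.
$$

So $\|d_j-d_{j-1}\|=O(h)\sqrt{\Theta_j}$. Substituting into (9) and (10),

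$$
V_j-V_{j-1}=\alpha\big(-2\|d_j\|^2+\|d_j\|^2-\|y_j\|_K^2+O(h)\Theta_j\big)=-\alpha(1+O(h))V_j.
$$

For small $h$ it follows that $V_j\le V_{j-1}/(1+\alpha/2)$.

By (6) and (7), $\Theta_j\asymp\mathcal N(x_{j\omega},m_{j\omega})^2$. After $s\le\omega$ steps of cycle $j$,

$$
x=y_j+\Pi_sd_j,\qquad \eta m=\eta m_{j\omega}+\frac1\omega\sum_{l\le s}K(y_j+\Pi_{l-1}d_j)+\alpha\Pi_sd_j.
$$

Hence $\mathcal N(x,m)^2\le C\Theta_j$ throughout the cycle. We conclude that, from any initial state,

$$
\mathcal N(x_t,m_t)\le Ce^{-ct/\tau}\mathcal N(x_0,m_0). \tag{11}
$$

Taking $m_0=0$ proves (a).

**Gradient noise.** After relabeling the groups, (11) holds from any starting time. The noise $\xi_t$ acts as an addition to $m_t$. By linearity and orthogonality of martingale differences,

$$
\mathbb E\,\mathcal N(x_t,m_t)^2\le Ce^{-2ct/\tau}\|x_0\|_K^2+C\tau\eta^2\sigma^2/N. \tag{12}
$$

Now set $z_t=m_t-(\alpha/\eta)x_t$. The transmitted terms cancel in (1), so

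$$
z_{t+1}=z_t+\nabla f(x_t)+\xi_t.
$$

Since $\nabla f$ is linear,

$$
\nabla f(\bar x)=-\frac1T\sum_{t=T}^{2T-1}\xi_t+\frac{z_{2T}-z_T}T.
$$

The first term has $L^2$ norm at most $\sigma/\sqrt{NT}$. For the second, (6) gives $\|z_t\|\le2\mathcal N(x_t,m_t)/\eta$. Apply (12), together with $\|x_0\|_K/\eta\le C\omega\sqrt{L\Delta}$ and $T\ge\omega$. This proves (b). ∎

### A.4 Proof of Theorem 3

**Part (a).** The objective is rotation invariant, so we may work in the fixed basis. Put $\gamma=1-\beta(1-\alpha)$, and note that $1-\beta\le\gamma$. If $x_0$ has one nonzero coordinate and $m_0=0$, that coordinate follows the recursion of Lemma 1 with $a=\eta\lambda$.

Let $c_1>0$ be a small absolute constant.

- If $\eta L\ge4$, take $\lambda=L$ and apply Lemma 1(i).
- If $\gamma>c_1\eta L$, take $\lambda=\mu$. Then $a<\gamma/(c_1\kappa)$, and Lemma 1(ii) applies with $\delta=2/(c_1\kappa)$.

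It remains to treat $\eta L<4$ and $\gamma\le c_1\eta L$. We construct a nonzero periodic orbit. We may assume that $\kappa$ exceeds any given absolute constant, since otherwise the claim is trivial for large $C$.

*One coordinate with a prescribed schedule.* Put $h=\sqrt{\eta\lambda}$, $X=hx$ and $v=\eta u$. A coordinate evolves by

$$
\begin{aligned}
&\text{selected:}&&X'=X-hv,&&v'=(1-\gamma)v+hX',\\
&\text{unselected:}&&X'=X,&&v'=\beta v+hX.
\end{aligned}
$$

Consider $p$ selected steps followed by $p$ unselected steps, where $p$ is large. Write $z=ph$, and let $M(z)$ be the resulting $2\times2$ matrix.

*The orbit for $\gamma=0$.* Choose $\vartheta\in(0,\pi/p)$ with $p\tan(p\vartheta/2)\tan(\vartheta/2)=1$. Equivalently,

$$
(p+1)\cos\frac{(p+1)\vartheta}2=(p-1)\cos\frac{(p-1)\vartheta}2. \tag{13}
$$

Take $h=2\sin(\vartheta/2)$, and denote the corresponding value of $z$ by $z_p$. As $p\to\infty$, $z_p$ tends to the root $z_*\approx1.72$ of $(z/2)\tan(z/2)=1$. Define

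$$
v_t=\begin{cases}\cos\big((t-\frac{p-1}2)\vartheta\big),&0\le t<p,\\[2pt] v_0\big(1-\frac{2(t-p+1)}{p+1}\big),&p\le t<2p,\end{cases}
$$

extend by $v_{t+2p}=-v_t$, and set $X_t=(v_t-v_{t-1})/h$.

By (13), the cosine formula also holds at $t=-1$ and $t=p$. The second difference of $v$ is therefore $-h^2v_t$ at selected times and zero at unselected times. So $(X_t,v_t)$ follows the schedule, and it is bounded uniformly in $p$.

At selected times $|v_t|\ge v_0$. At unselected times $|v_t|\le v_0(p-1)/(p+1)$. Since $v_0\to\cos(z_*/2)>1/2$, these two ranges are separated by at least $1/p$ for large $p$.

*Perturbing the orbit.* For $\gamma=0$, the polynomial $M(z)$ converges locally uniformly in complex $z$ to

$$
\begin{pmatrix}1&0\\z&1\end{pmatrix}\begin{pmatrix}\cos z&-\sin z\\ \sin z&\cos z\end{pmatrix}.
$$

Thus $\det(I+M(z))$ converges, together with its derivative, to $2+2\cos z-z\sin z$. This limit vanishes at $z_*$, where its derivative is $-3\sin z_*-z_*\cos z_*<-2$.

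Each of the $2p$ factors of $M$ has norm $1+O(1/p)$. Restoring $\gamma$ and $\beta$ therefore changes $M$, and every partial product, by $O(p\gamma)$. For large $p$ and small $p\gamma$, the intermediate value theorem gives $z=z_p+O(p\gamma)$ with $\det(I+M(z))=0$.

The first row of $I+M$ is close to the nonzero vector $(1+\cos z_*,-\sin z_*)$. So the kernel direction also changes by $O(p\gamma)$. We obtain an orbit that changes sign every $2p$ steps and differs from the unperturbed one by $O(p\gamma)$.

Hence there are absolute constants $p_0$ and $c_2>0$ with the following property. If $p\ge p_0$ and $p^2\gamma\le c_2$, then for some $z\in[1,2]$ there is such an orbit on which every selected value of $|v|$ strictly exceeds every unselected one.

*Realizing the schedule.* Take

$$
p=\max\big(p_0,\lceil2/\sqrt{\eta L}\rceil\big),\qquad \lambda=\frac{z^2}{p^2\eta}.
$$

Since $\eta L<4$, we have $p^2\asymp1/(\eta L)$. So $p^2\gamma\le c_2$ if $c_1$ is small, and $cL\le\lambda\le L$. In particular $\lambda\ge\mu$ for large $\kappa$.

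Place $k$ coordinates on this orbit, and another $k$ on its time shift by $p$. Set the remaining coordinates to zero. The required $m_0$ exists because $\beta>0$. By the strict separation, top-$k$ selects exactly the prescribed group at every step. The resulting sequence $x_t$ is periodic and not identically zero.

**Part (b).** Rotation invariance gives $\mathbb E[q_t\mid u_t]=\rho u_t$. Also $\langle q_t,u_t\rangle=\|q_t\|^2$, and this has conditional mean $\rho\|u_t\|^2$. Now put $\gamma=1-\beta(1-\alpha\rho)$. Each coordinate of $\mathbb Ex_t$ follows the recursion of Lemma 1 with $a=\rho\eta\lambda$.

Consider $\lambda=L$. If $X=\sum_t\mathbb E\|x_t\|^2$ is infinite, the claim holds. Otherwise $\mathbb E\|x_{t+1}-x_t\|^2=\eta^2\rho\,\mathbb E\|u_t\|^2$ shows that

$$
U=\sum_t\mathbb E\|u_t\|^2>0\qquad\text{and}\qquad Y=\sum_t\mathbb E\langle x_t,u_t\rangle
$$

are finite too. We have $u_0=Lx_0$ and $u_{t+1}-Lx_{t+1}=\beta(u_t-\alpha q_t)$. Sum the expected recursions for $\|x\|^2$, $\langle x,u-Lx\rangle$ and $\|u-Lx\|^2$ to obtain

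$$
\begin{aligned}
2\eta\rho Y&=\|x_0\|^2+\eta^2\rho U,\\
LX&=\gamma Y+\beta(1-\alpha)\eta\rho U,\\
2LY-L^2X&=(1-\beta_2)U,
\end{aligned}
$$

where $\beta_2=\beta^2(1-2\alpha\rho+\alpha^2\rho)\ge(1-\gamma)^2$. Use $Y\ge\eta U/2$ and $\beta(1-\alpha)\le1-\gamma/2$. Then

$$
\gamma(2-\gamma)U\ge(2-\gamma)LY-\beta(1-\alpha)\eta L\rho U\ge\eta L(1-\gamma/2)(1-\rho)U.
$$

So $\eta L\le2\gamma/(1-\rho)$. For $\lambda=\mu$, Lemma 1(ii) now applies with $\delta=4\rho/((1-\rho)\kappa)$. Since $\mathbb E\|x_t\|^2\ge\|\mathbb Ex_t\|^2$, the claim follows. ∎

### A.5 Proof of Theorem 4

Take $x^*=0$, and put $\gamma=1-\beta$ and $w_t=\rho\eta(m_t+\nu g_t)$. By the moment formulas in the preceding proof,

$$
x_{t+1}=x_t-w_t+\zeta_t,\qquad \mathbb E_t\zeta_t=0,\qquad \mathbb E_t\|\zeta_t\|^2\le\|w_t\|^2/\rho, \tag{14}
$$

where $\mathbb E_t$ conditions on the past. The buffer $m_{t+1}$ does not depend on $\zeta_t$.

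**One eigenmode.** For an eigenvalue $\lambda$ of $H$, set

$$
a=\rho\eta\lambda,\qquad b=\gamma+a\nu,\qquad \tilde a=a(1+\gamma\nu),\qquad \epsilon=\gamma/2+2\tilde a.
$$

Our parameters give $4\gamma^2\le a\le\rho^2/400$ and $\gamma\nu\le1/4$. Consequently

$$
b\le\tfrac1{20},\qquad \tilde a\le\tfrac b8,\qquad \epsilon\le\min\big(\tfrac b2,\sqrt{\tilde a}\big),\qquad \gamma b\le\tfrac{\tilde a}2. \tag{15}
$$

Without noise, the mode evolves by $x'=x-w$ and $w'=(1-b)w+\tilde ax$. Let

$$
F=\tilde ax^2+w^2-\epsilon xw.
$$

By (15), $F$ lies between $1/2$ and $3/2$ times $\tilde ax^2+w^2$. Direct expansion gives

$$
F'-F=-\tilde a\Big(\frac\gamma2+\tilde a\Big)x^2+\Big(\frac{\gamma b}2+\epsilon\tilde a\Big)xw+\big(\tilde a-2b+b^2+\epsilon(1-b)\big)w^2.
$$

Bound the cross terms by

$$
\frac{\gamma b}2|xw|\le\frac{\gamma\tilde a}4x^2+\frac b8w^2,\qquad \epsilon\tilde a|xw|\le\frac{\epsilon\tilde a}4x^2+\epsilon\tilde aw^2.
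$$

Together with (15), this yields

$$
F'-F\le-\frac{\gamma\tilde a}8x^2-bw^2\le-\frac\gamma{12}F-\frac b2w^2.
$$

Thus $W=2F/b$ satisfies

$$
W'\le(1-\gamma/12)W-w^2,\qquad W\ge\tilde ax^2/b\ge2\gamma x^2. \tag{16}
$$

A state with zero buffer has $w=a\nu x$. For such a state,

$$
W\le\frac3b(\tilde a+a^2\nu^2)x^2\le3\Big(\frac5{4\nu}+a\nu\Big)x^2\le\rho x^2. \tag{17}
$$

**Summing over modes.** Let $\mathcal W_t$ be the sum of these quadratic forms. The noise is a mean-zero displacement of the state with zero buffer component. By (14) and (17), it adds at most $\|w_t\|^2$ to $\mathbb E_t\mathcal W_{t+1}$. The term $-w^2$ in (16) cancels this, so

$$
\mathbb E_t\mathcal W_{t+1}\le(1-\gamma/12)\mathcal W_t.
$$

Finally, $\mathcal W_0\le\rho\|x_0\|^2$, $\mathcal W_t\ge2\gamma\|x_t\|^2$ and $\gamma=\rho/(40\sqrt\kappa)$. ∎

### A.6 Auxiliary Lemmas

**Lemma 1 (Scalar heavy ball).** *Let $a>0$, $\gamma\in[0,1]$, $x_{-1}=x_0\ne0$, and*

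$$
x_{t+1}=x_t+(1-\gamma)(x_t-x_{t-1})-ax_t.
$$

*Put $r=\limsup_t|x_t|^{1/t}$. (i) If $a\ge4$, then $r\ge1$. (ii) If $a\le\delta\gamma/2$ for some $\delta>0$, then $r\ge1-2\delta$.*

*Proof.* The characteristic polynomial is $\chi(z)=(z-1)(z-1+\gamma)+az$. Since $\chi(1)=a>0$, the initial state is not an eigenvector of the companion matrix. So $r$ is the largest modulus of a root.

For (i), $\chi(-1)=4-2\gamma-a\le0$, so there is a root at or below $-1$.

For (ii), we may assume $\delta<1/2$. If $\gamma<2\delta$, the roots have product $1-\gamma$, so $r\ge\sqrt{1-\gamma}\ge1-2\delta$. Otherwise $\chi(1-\delta)\le-\delta\gamma/2+a\le0$, so there is a root in $[1-\delta,1)$. ∎

**Lemma 2 (Captured energy).** *For integers $\omega\ge2$, we have $\rho\asymp\log(e\omega)/\omega$ and $1-\rho\ge c$.*

*Proof.* For a standard Gaussian vector $G$, independence of norm and direction gives $\rho=\mathbb E\|\operatorname{Top}_kG\|^2/n$. Split the coordinates into $k$ groups of size $\omega$ and keep the largest in each. This gives

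$$
\rho\ge\omega^{-1}\,\mathbb E\max_{i\le\omega}G_i^2\ge c\log(e\omega)/\omega.
$$

For every $s>0$ we have $\|\operatorname{Top}_kG\|^2\le ks+\sum_i(G_i^2-s)_+$, and hence $\rho\le s/\omega+\mathbb E(G_1^2-s)_+$. Taking $s=4\log(e\omega)$ gives the upper bound on $\rho$. Taking $s$ to be a small absolute constant gives $1-\rho\ge\mathbb E\min(G_1^2,s)-s/2\ge c$. ∎
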